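# A SHORT PROOF OF THE SEMICONTINUITY THEOREMS OF ANH AND KHANH FOR PARAMETRIC QUASIVARIATIONAL INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh and Khanh showed that the solution map of a parametric quasivariational inclusion problem is $U$-lower-level closed under semicontinuity and compactness assumptions on the data, provided that the unperturbed solutions satisfy the inclusion strictly. We give a direct proof that covers all four forms of the problem at once. Its only tool is a classical rule, proved here, for moving the words "on a neighborhood" past a quantifier. Under the dual assumptions, the same rule gives their upper semicontinuity theorems. We also obtain their Hausdorff lower semicontinuity theorems from just one of their six supplementary assumptions, namely compactness.

**Key words.** quasivariational inclusion problems, lower and upper semicontinuities, Hausdorff semicontinuities, $U$-level closedness, tube lemma

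## 1. Introduction

Semicontinuity of the solution set is a basic form of stability for a parametric problem. Lower semicontinuity says that no solution is suddenly lost under a small perturbation, and upper semicontinuity says that no distant solution suddenly appears. For quasiequilibrium problems, which extend the equilibrium problem of [6], these properties were studied in [1, 2] and later in [9]. Anh and Khanh [3] treated the larger class of quasivariational inclusion problems; see also [4]. Stability of the still more general variational relation problems is the subject of [11, 12].

The principal result of [3] is its Theorem 3.1, on lower semicontinuity. Its proof argues by contradiction, selects nets in three variables, passes to subnets twice, and relies on net characterizations of lower and upper semicontinuity. One of four cases is written out. Similar arguments are then repeated for the Hausdorff and upper versions.

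Our aim is to replace these arguments by one observation. A solution is defined by a string of quantifiers, and the assumption made on each multifunction is just what allows its quantifier to preserve truth on a neighborhood. The whole proof of the principal result consists of Lemma 2.1 and the few lines after Theorem 3.1. It needs no selections or subnets, and no result of [3].

The tool is not new. Lemma 2.1 is the pointwise, two-valued case of Berge's theorems on marginal functions [5, Chapter VI]. Its universal half is the tube lemma, in the form and with the proof given in [8, Lemma 4.2]. Computable versions of both halves are recorded in [7, Propositions 24 and 25]. The method of proving openness by inspecting quantifiers is taken from Escardó [8], who builds on an observation of Nachbin. Our contribution is the reduction of the theorems of [3] to this rule, and the removal of assumptions described in Remark 3.2. Our comparison of proofs is with [3]. We cite [4, 11, 12] for their scope and have not examined their proofs.

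The remainder of this section fixes the problem and the notation. Section 2 contains the definitions and the lemma. Sections 3 and 4 deal with lower and upper semicontinuity, respectively, and Section 5 gives two special cases.

Let $Y,\Lambda,M,N$ be Hausdorff topological spaces and $X,Z$ Hausdorff topological vector spaces. Let $D\subseteq X$ and $K\subseteq Y$ be nonempty, with the relative topologies. The data are multifunctions

$$S_1,S_2:D\times\Lambda\to2^D,\qquad T:D\times D\times N\to2^K,\qquad F,G:K\times D\times D\times M\to2^Z.$$

Write $p=(\lambda,\mu,\eta)\in\Lambda\times M\times N$, fix $p_0=(\lambda_0,\mu_0,\eta_0)$, and put $E(\lambda)=\{x\in D\mid x\in S_1(x,\lambda)\}$.

As in [3], $\alpha_1(C,C')$ means $C\cap C'\ne\emptyset$ and $\alpha_2(C,C')$ means $C\subseteq C'$. Fix $\alpha\in\{\alpha_1,\alpha_2\}$, with negation $\bar\alpha$, and fix $\mathrm r\in\{\mathrm w,\mathrm s\}$. Let $\mathsf Q$ be the quantifier $\exists$ if $\mathrm r=\mathrm w$ and $\forall$ if $\mathrm r=\mathrm s$, and let $\bar{\mathsf Q}$ be the other quantifier. Define the conditions

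$$R(p,x,u,y):\quad \alpha\big(F(y,u,x,\mu),\,G(y,x,x,\mu)\big),$$

$$\Phi(p,x):\quad \forall u\in S_2(x,\lambda)\ \ \mathsf Q\,y\in T(u,x,\eta):\ R(p,x,u,y).$$

The problem is

$(\mathrm P_{\mathrm r\alpha})$ Find $x\in E(\lambda)$ such that $\Phi(p,x)$ holds.

Its solution set, which may be empty, is denoted by $S(p)$.

We say that a condition holds *near* a point if it holds throughout some neighborhood of that point. A multifunction $\Gamma$ is *lower semicontinuous* (lsc) at $a_0$ if every open set meeting $\Gamma(a_0)$ meets $\Gamma(a)$ for $a$ near $a_0$. It is *upper semicontinuous* (usc) at $a_0$ if every open set containing $\Gamma(a_0)$ contains $\Gamma(a)$ for $a$ near $a_0$. It is *closed* at $a_0$ if $b\in\Gamma(a_0)$ whenever $(a_0,b)$ lies in the closure of its graph.

When the values lie in a topological vector space, $\Gamma$ is *Hausdorff lsc* (Hlsc) at $a_0$ if, for each neighborhood $B$ of $0$, $\Gamma(a_0)\subseteq\Gamma(a)+B$ near $a_0$. It is *Hausdorff usc* (Husc) at $a_0$ if, for each such $B$, $\Gamma(a)\subseteq\Gamma(a_0)+B$ near $a_0$.

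## 2. Semicontinuity and quantifiers

The following notions come from [3, Section 2].

**Definition 2.1.** Let $U\subseteq X$, and let $B$ range over the neighborhoods of $0$ in $X$. At $p_0$, the map $S$ is

(i) *$U$-lower-level closed* if $S(p_0)\not\subseteq\operatorname{cl}U$ implies that $S(p)\not\subseteq\operatorname{cl}U$ near $p_0$;

(ii) *$U$-Hausdorff-lower-level closed* if, for each $B$, $S(p_0)\setminus\operatorname{cl}U\subseteq S(p)+B$ near $p_0$;

(iii) *$U$-upper-level closed* if $S(p_0)\cap\operatorname{cl}U=\emptyset$ implies that $S(p)\cap\operatorname{cl}U=\emptyset$ near $p_0$;

(iv) *$U$-Hausdorff-upper-level closed* if $(S(p_0)+B)\cap\operatorname{cl}U=\emptyset$ for some $B$ implies that $S(p)\cap\operatorname{cl}U=\emptyset$ near $p_0$.

**Definition 2.2.** Let $v_0,w_0\in K\times D\times D\times M$.

(i) We write $F\alpha G$ at $(v_0,w_0)$ if the condition $\alpha(F(v),\operatorname{int}G(w))$, when true at $(v_0,w_0)$, holds near $(v_0,w_0)$.

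(ii) For $\beta\in\{\alpha,\bar\alpha\}$, $F$ has the *$\beta$-$G$-inclusion property* at $(v_0,w_0)$ if the condition $\beta(F(v),G(w))$, when true at $(v_0,w_0)$, holds near $(v_0,w_0)$.

**Remark 2.1.** In [3], "$\varphi$ holds near $a_0$" appears as "every net converging to $a_0$ has a term satisfying $\varphi$". Both say that $a_0$ is outside the closure of the set where $\varphi$ fails. Also, items (i), (iii) and (iv) of Definition 2.1 are stated there in contrapositive form. The notions are therefore the same.

**Definition 2.3.** A multifunction $\Gamma$ is *$\exists$-regular* at $a_0$ if it is lsc at $a_0$. It is *$\forall$-regular* at $a_0$ if it is usc at $a_0$ and $\Gamma(a_0)$ is compact.

**Lemma 2.1.** *Let $\Omega,\Omega'$ be topological spaces, $\varphi$ a condition on $\Omega\times\Omega'$, and $\mathsf q\in\{\exists,\forall\}$. Let $\Gamma:\Omega\to2^{\Omega'}$ be $\mathsf q$-regular at $a_0$. If*

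$$\mathsf q\,b_0\in\Gamma(a_0):\ \big[\varphi\text{ holds near }(a_0,b_0)\big],$$

*then*

$$\big[\mathsf q\,b\in\Gamma(a):\ \varphi(a,b)\big]\text{ holds near }a_0.$$

*Proof.* For $\mathsf q=\exists$, $\varphi$ holds on an open box $V\times W$ with $a_0\in V$ and $W\cap\Gamma(a_0)\neq\emptyset$. For $a$ near $a_0$ we have $a\in V$ and $W\cap\Gamma(a)\ne\emptyset$, which gives the claim.

For $\mathsf q=\forall$, compactness gives finitely many open boxes $V_i\times W_i$ on which $\varphi$ holds, with $a_0\in\bigcap V_i$ and $\Gamma(a_0)\subseteq\bigcup W_i$. For $a$ near $a_0$ we have $a\in\bigcap V_i$ and $\Gamma(a)\subseteq\bigcup W_i$, which gives the claim. □

When applying the lemma, we regard $T$, $S_2$ and $E$ as functions of $(p,x,u)$, $(p,x)$ and $p$, respectively. Adding unused variables preserves regularity.

## 3. Lower semicontinuity of the solution map

For $A\subseteq D$, we say that a property holds *over* $A$ if it holds at the following points:

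- for $S_2$, at $(x,\lambda_0)$ with $x\in A$;
- for $T$, at $(u,x,\eta_0)$ with $x\in A$ and $u\in S_2(x,\lambda_0)$;
- for the pair $F,G$, at $\big((y,u,x,\mu_0),(y,x,x,\mu_0)\big)$ with $x\in A$, $u\in S_2(x,\lambda_0)$ and $y\in T(u,x,\eta_0)$.

**Theorem 3.1.** *Let $U\subseteq X$ and $A=E(\lambda_0)\setminus\operatorname{cl}U$. Suppose that*

(i) *$E(\cdot)\setminus\operatorname{cl}U$ is lsc at $\lambda_0$, and $S_2$ is usc with compact values over $A$;*

(ii) *over $A$, $T$ is lsc if $\mathrm r=\mathrm w$, and usc with compact values if $\mathrm r=\mathrm s$;*

(iii) *$F\alpha G$ over $A$;*

(iv) *every $x\in S(p_0)$ satisfies*

$$\forall u\in S_2(x,\lambda_0)\ \ \mathsf Q\,y\in T(u,x,\eta_0):\ \alpha\big(F(y,u,x,\mu_0),\operatorname{int}G(y,x,x,\mu_0)\big).$$

*Then $S(\cdot)\setminus\operatorname{cl}U$ is lsc at $p_0$. In particular, $S$ is $U$-lower-level closed at $p_0$.*

*Proof.* Let $O$ be an open set containing a point $x_0\in S(p_0)\setminus\operatorname{cl}U$. Since $\alpha(C,\operatorname{int}C')$ implies $\alpha(C,C')$, assumptions (iv) and (iii) give

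$$\forall u_0\in S_2(x_0,\lambda_0)\ \ \mathsf Q\,y_0\in T(u_0,x_0,\eta_0):\ R\text{ holds near }(p_0,x_0,u_0,y_0).\tag{3.1}$$

Lemma 2.1 for $T$, which is $\mathsf Q$-regular by (ii), turns this into

$$\forall u_0\in S_2(x_0,\lambda_0):\ \big[\mathsf Q\,y\in T(u,x,\eta):R(p,x,u,y)\big]\text{ holds near }(p_0,x_0,u_0).$$

Lemma 2.1 for $S_2$, which is $\forall$-regular by (i), now shows that $\Phi$ holds on an open box $V\times W$ containing $(p_0,x_0)$. For $p$ near $p_0$ we have $p\in V$ and, by (i), $E(\lambda)\setminus\operatorname{cl}U$ has a point in $W\cap O$. That point belongs to $S(p)\setminus\operatorname{cl}U$. The last assertion is the case $O=X$. □

**Remark 3.1.** This contains [3, Theorem 3.1], where (ii) and (iii) are imposed on product sets that include all the points used here. The same comment on regions applies to the theorems below. We also allow $U=\emptyset$.

**Theorem 3.2** (cf. [3, Theorem 3.2]). *Theorem 3.1 remains true if* (iii) *and* (iv) *are replaced by*

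(v) *$F$ has the $\alpha$-$G$-inclusion property over $A$.*

*Proof.* Now (3.1) follows from $\Phi(p_0,x_0)$ and (v). The rest is unchanged. □

The Hausdorff version needs only the usual covering argument by which a compact-valued lsc map is shown to be Hlsc (see [10]).

**Theorem 3.3.** *In addition to the assumptions of Theorem 3.1 or of Theorem 3.2, suppose that $E(\lambda_0)\setminus\operatorname{int}U$ is compact. Then $S$ is $U$-Hausdorff-lower-level closed at $p_0$.*

*Proof.* The set $L=S(p_0)\setminus\operatorname{cl}U$ lies in $E(\lambda_0)\setminus\operatorname{int}U$, so $\operatorname{cl}L$ is compact. Given $B$, choose an open neighborhood $W$ of $0$ with $W-W\subseteq B$. The sets $x+W$, $x\in L$, cover $\operatorname{cl}L$, so finitely many of them, say $x_i+W$, cover $L$. By Theorem 3.1 or 3.2, for $p$ near $p_0$ there are points $z_i\in S(p)\cap(x_i+W)$ for all $i$. Hence

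$$L\subseteq\bigcup_i(x_i+W)\subseteq\bigcup_i(z_i-W+W)\subseteq S(p)+B.\qquad\square$$

**Remark 3.2.** Theorem 3.3 contains [3, Theorems 3.3 and 3.4], which make five further assumptions:

- lower semicontinuity of $E$ with respect to $\operatorname{int}U$;
- closedness of $S_1(\cdot,\lambda_0)$;
- lower semicontinuity of $S_2(\cdot,\lambda_0)$;
- $\bar{\mathsf Q}$-regularity of $T(\cdot,\cdot,\eta_0)$;
- the $\bar\alpha$-$G$-inclusion property with $\mu=\mu_0$ fixed.

They are used there to prove that $S(p_0)$ is closed and to approximate solutions on the boundary of $U$. Neither step is needed when the centers $x_i$ are chosen in $L$ itself.

Taking $U=\emptyset$ gives the classical properties.

**Corollary 3.1.** *If the assumptions of Theorem 3.1 or 3.2 hold with $U=\emptyset$, then $S$ is lsc at $p_0$. If, moreover, $E(\lambda_0)$ is compact, then $S$ is Hlsc at $p_0$.*

The next example shows that the gain described in Remark 3.2 is proper.

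**Example 3.1.** Let $X=Y=Z=\mathbb R$, $D=K=\Lambda=M=N=[0,1]$, $p_0=(0,0,0)$ and $U=\{-1\}$. Put $S_1=S_2\equiv D$, $T\equiv\{0\}$, $F(y,u,x,\mu)=\{x-\mu\}$ and $G\equiv(0,\infty)$. The assumptions of Theorems 3.1 and 3.3 hold, and $S(p)=(\mu,1]$. However, $S(p_0)$ is not closed and the $\bar\alpha$-$G$-inclusion property fails at $x=0$. So [3, Theorems 3.3 and 3.4] do not apply.

## 4. Upper semicontinuity of the solution map

We now apply Lemma 2.1 to the negation of the problem.

**Theorem 4.1** (cf. [3, Theorem 4.1]). *Let $U\subseteq X$ and $A=E(\lambda_0)\cap\operatorname{cl}U$. Suppose that*

(i) *$E(\cdot)\cap\operatorname{cl}U$ is usc at $\lambda_0$, $A$ is compact, and $S_2$ is lsc over $A$;*

(ii) *over $A$, $T$ is usc with compact values if $\mathrm r=\mathrm w$, and lsc if $\mathrm r=\mathrm s$;*

(iii) *$F$ has the $\bar\alpha$-$G$-inclusion property over $A$.*

*Then $S$ is $U$-upper-level closed at $p_0$.*

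*Proof.* The equality $S(p)\cap\operatorname{cl}U=\emptyset$ means

$$\forall x\in E(\lambda)\cap\operatorname{cl}U\ \ \exists u\in S_2(x,\lambda)\ \ \bar{\mathsf Q}\,y\in T(u,x,\eta):\ \neg R(p,x,u,y).\tag{4.1}$$

If it holds at $p_0$, then (iii) gives

$$\forall x_0\in A\ \ \exists u_0\in S_2(x_0,\lambda_0)\ \ \bar{\mathsf Q}\,y_0\in T(u_0,x_0,\eta_0):\ \neg R\text{ holds near }(p_0,x_0,u_0,y_0).\tag{4.2}$$

Applying Lemma 2.1 to $T$, $S_2$ and $E(\cdot)\cap\operatorname{cl}U$ in turn shows that (4.1) holds near $p_0$. □

In the next theorem, $Y$ is a topological vector space when $\mathrm r=\mathrm w$, so that Hausdorff semicontinuity of $T$ is defined. The neighborhoods added to values of $F$ are taken in $Z$, where [3] writes $Y$.

**Theorem 4.2** (cf. [3, Theorem 4.2]). *Let $\alpha=\alpha_1$. Assume* (i) *and* (ii) *of Theorem 4.1, with Husc in place of usc. With $B$ and $B'$ denoting open neighborhoods of $0$ in $X$ and $Z$, respectively, suppose that*

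(iii′) *whenever $x\in A$, $u\in S_2(x,\lambda_0)$, $y\in T(u,x,\eta_0)$ and $(p_0,x,u,y)$ is the limit of a net of points satisfying $R$, the set $F(y,u,x,\mu_0)+B'$ meets $G(y,x,x,\mu_0)$ for every $B'$;*

(iv′) *for each $B$ and each $x\in A\setminus(S(p_0)+B)$, there is $B'$ such that*

$$\exists u\in S_2(x,\lambda_0)\ \ \bar{\mathsf Q}\,y\in T(u,x,\eta_0):\ \big(F(y,u,x,\mu_0)+B'\big)\cap G(y,x,x,\mu_0)=\emptyset.$$

*Then $S$ is $U$-Hausdorff-upper-level closed at $p_0$.*

*Proof.* An open set containing a compact set $C$ contains $C+W$ for some neighborhood $W$ of $0$. Thus Husc with a compact value implies usc, and (i), (ii) of Theorem 4.1 hold as stated there.

Suppose that $(S(p_0)+B)\cap\operatorname{cl}U=\emptyset$, where we may take $B$ open. Then (iv′) applies to every $x\in A$. By (iii′), an empty intersection in (iv′) implies that $\neg R$ holds near $(p_0,x,u,y)$. This gives (4.2), so (4.1) holds near $p_0$ as before. □

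**Corollary 4.1.** *If the assumptions of Theorem 4.1 hold with $U=X$, then $S$ is usc and closed at $p_0$. If those of Theorem 4.2 hold with $U=X$, then $S$ is Husc at $p_0$.*

*Proof.* The assumptions pass from $X$ to every closed set $U$. Indeed, $E(\lambda_0)\cap U$ is compact, and if it lies in an open set $O$, then $E(\lambda)\subseteq O\cup(X\setminus U)$ near $\lambda_0$. For usc, take $U$ to be the complement of an open set containing $S(p_0)$. For Husc, take $U=X\setminus(S(p_0)+B)$ with $B$ open.

For closedness, let $x_0\notin S(p_0)$. If $x_0\in E(\lambda_0)$, then (iii) and Lemma 2.1, applied to $T$ and $S_2$, show that $\neg\Phi$ holds near $(p_0,x_0)$. Otherwise, separate $x_0$ from the compact set $E(\lambda_0)$ by disjoint open sets and use the upper semicontinuity of $E$. In both cases a neighborhood of $(p_0,x_0)$ misses the graph of $S$. □

## 5. Special cases

We illustrate the results on the two classes considered in [3, Section 5]. Let $H:D\times\Lambda\to2^D$ be a constraint map, and let $T=T(x,\eta)$ be independent of $u$.

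**5.1. Quasiequilibrium problems.** Take $S_1(x,\lambda)=D\cap\operatorname{cl}H(x,\lambda)$, $S_2=H$, $F=F(y,u,\mu)$ and $G\equiv Z\setminus(-\operatorname{int}C)$, where $C\subseteq Z$.

**Corollary 5.1.** *Assume* (i), (ii) *and* (iv) *of Theorem 3.1 with $U=\emptyset$. At each point of $K\times D\times\{\mu_0\}$, let $F$ be lsc if $\alpha=\alpha_1$ and usc if $\alpha=\alpha_2$. Then $S$ is lsc at $p_0$, and it is Hlsc there if $E(\lambda_0)$ is compact.*

*Proof.* The semicontinuity of $F$, applied to the fixed open set $\operatorname{int}G$, gives $F\alpha G$. Apply Corollary 3.1. □

**5.2. Traffic network problems.** Let $X=Y=K=\mathbb R^m$ and $Z=\mathbb R$. Let $D$ be a compact set of path flows, $S_1=S_2=H$ the map of feasible flows, and $T$ the cost map. The quasivariational inequality for traffic equilibria has $F=\{\langle y,u-x\rangle\}$ and $G\equiv[0,\infty)$. We take the regularity of $H$ as an assumption and do not derive it from a model of the demands.

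**Corollary 5.2.** *Let $H$ have a closed graph. Suppose that, over $E(\lambda_0)$, $H$ is lsc and $T$ is $\bar{\mathsf Q}$-regular. Then $S$ is usc and closed at $p_0$.*

*Proof.* The graph of $E$ is closed, so $E(\lambda_0)$ is compact. For an open set $O\supseteq E(\lambda_0)$, apply the universal half of Lemma 2.1 to the constant map $D\setminus O$ and the condition $x\notin E(\lambda)$. This shows that $E$ is usc at $\lambda_0$. Since $\langle y,u-x\rangle<0$ is an open condition, Corollary 4.1 applies. □
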